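\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{Strong diffusion approximation of Hawkes processes with a hyperbolic
limit cycle: the time horizon $N^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean-field network of $N$ Hawkes processes with Erlang kernels is described by
a piecewise deterministic Markov process (PDMP). Chevallier, Melnykova and
Tubikanec coupled it with its diffusion approximation on $[0,T]$, with an error
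of order $e^{CT}\log N/N$. We remove the exponential factor when the spiking
rates are smooth and the mean-field trajectory is attracted by a stable
hyperbolic limit cycle. First, for $1\le T\le N^3$, we construct a coupling whose
error exceeds $C\log N/N$ with probability $O(\sqrt{T/N^3})$. Second, for
$T\sim\tau N^3$, we compute the limit of the smallest failure probability over
all couplings. For $\tau>0$ it is positive unless a constant $\delta$ of the
cycle vanishes, and we exhibit networks with $\delta\ne0$. Third, after two
scalar corrections of the diffusion, the error $O(\log N/N)$ holds with high
probability on any prescribed polynomial horizon.
\end{abstract}

\textbf{Keywords:} Hawkes processes, diffusion approximation, strong coupling,
limit cycles, intertwining

\textbf{Classification:} 60G55, 60F17, 60J25, 60H10

\section*{Introduction}

A neuronal rhythm is observed over many periods, so a simplified model of it
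should remain accurate for a long time. In the model of \cite{DL}, the rhythm is
produced by populations of Hawkes processes which interact cyclically through
Erlang kernels. The memory of the network is then a finite-dimensional PDMP.
Replacing its jumps by Brownian noise gives a diffusion whose simulation cost
does not grow with the number $N$ of neurons.

The weak error of this replacement is of order $N^{-2}$ at fixed times
\citep{DL}. Following \cite{Kurtz}, \cite{CMT} obtained the pathwise bound
$e^{CT}\log N/N$ on $[0,T]$, which is informative for $O(\log N)$ periods. For
density-dependent Markov chains attracted by an exponentially stable
equilibrium, \cite{Prod} constructed a Gaussian approximation which keeps the
precision $\log N/N$ on polynomial horizons. He concatenates couplings on unit
intervals, and the drift erases the errors. On a limit cycle, the drift does not
erase errors in the phase. The long-time behaviour of this phase is described by
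\cite{GPS} for small-noise diffusions; see also \cite{BM} for reaction networks.
They approximate the process by a point moving on the cycle, which leaves out
the transverse fluctuations of order $N^{-1/2}$.

We compare the full trajectories at the much finer precision $\log N/N$. We
assume smooth rates and an initial condition in the basin of a stable hyperbolic
limit cycle, and obtain three results. First, this precision can be maintained
with high probability whenever $T=o(N^3)$. Second, we determine the optimal
failure probability at $T\sim\tau N^3$. It follows that the horizon $N^3$ is
sharp when an explicit constant $\delta$ is non-zero, and we show that such
networks exist. Third, multiplying the drift of the diffusion by $1+O(N^{-2})$
and its variance by $1+O(N^{-1})$ extends the horizon to any given power of $N$.

The idea is to represent each process as an oscillator guided by a random walk,
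called its clock. Given the clock, the process is stable in all directions,
including the phase. It then suffices to couple two random walks on the line.
The representation is an approximate intertwining in the sense of \cite{RP} and
\cite{DF}. As in \cite{KS}, it is built from eigenfunctions of the generator.
The slow modes of the generator have also been used in physics to describe noisy
oscillators \citep{Gaspard,TL}. The coupling given the clocks follows
\cite{Kurtz} and \cite{Prod}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:results}
states the error bounds. Section~\ref{sec:clock} constructs the clocks. The
remaining proofs are collected in Appendix~\ref{app}.

\section{Model and notations}\label{sec:model}

\subsection{Finite particle system}

There are $K\ge2$ populations, indexed modulo $K$, of sizes $N_k$ with sum $N$.
The proportions $p_k=N_k/N$ converge to positive limits. Population $k+1$ acts on
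population $k$ through the kernel $c_ke^{-\nu_kt}t^{\eta_k}/\eta_k!$, where
$c_k=\pm1$, $\nu_k>0$ and $\eta_k\ge1$ is an integer. The state is a vector
$x=(x^{k,j})_{k\le K,\,j\le\eta_k+1}$. With $(e_{k,j})$ the canonical basis and
the convention $x^{k,\eta_k+2}=0$, set
\[
(Ax)^{k,j}=-\nu_kx^{k,j}+x^{k,j+1},\qquad
\gamma_k=\frac{c_{k-1}}{p_k}\,e_{k-1,\eta_{k-1}+1},\qquad
\lambda_k(x)=p_kf_k(x^{k,1}).
\]
The total spike count $Z^k$ of population $k$ has intensity
$N\lambda_k(\bar X_{t-})$, and the PDMP solves
\[
d\bar X_t=A\bar X_t\,dt+\frac1N\sum_k\gamma_k\,dZ^k_t,\qquad \bar X_0=x_0.
\]
Its mean-field limit is the flow $\phi_t$ of $F(x)=Ax+\sum_k\lambda_k(x)\gamma_k$.
We make two assumptions.

\begin{itemize}
\item[\textbf{(A)}] Each $f_k$ is positive, bounded, Lipschitz and
non-decreasing.
\item[\textbf{(B)}] Each $f_k$ is $C^\infty$. The flow has a non-constant
periodic orbit $\cC=\{U_t\}$ of period $P$, whose Floquet multiplier $1$ is
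algebraically simple and whose other multipliers have modulus less than $1$. The
point $x_0$ lies in the basin of attraction $\cB$ of $\cC$.
\end{itemize}

Assumption (A) is the one of \cite{CMT}. Conditions for the existence of stable
periodic orbits are given in \cite{DL}, and (B) asks in addition for
hyperbolicity. Other attractors are allowed.

\subsection{Notations}

We write $\eps=1/N$ and $\ell=\log N/N$. The symbol $\|\cdot\|$ denotes the sup
norm and $\Phi$ the standard normal distribution function. Constants $c,C>0$ may
change from line to line. They depend on the model and on $x_0$, but not on $N$
or $T$. All estimates are for $N$ large enough.

Under (B) there is a smooth asymptotic phase $\theta:\cB\to\RR/P\mathbb Z$ with
$F\cdot\nabla\theta=1$; see \cite{Guck} and \citet[Theorem 2.1]{GPS}. Along
$\cC$, the linearized flow preserves the hyperplanes $\nabla\theta^\perp$ and
contracts them exponentially. We fix a real value of $\theta(x_0)$. A path from
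$x_0$ which stays in a compact subset of $\cB$ and has small jumps then has a
real-valued phase. Whenever $\theta(x)$ is used as a real number, $x$ carries
this lift.

Put $\partial_k=\gamma_k\cdot\nabla$ and
$\langle g\rangle=P^{-1}\int_0^Pg(U_t)\,dt$, and define
\begin{equation}\label{eq:constants}
\Sigma=\sum_k\lambda_k(\partial_k\theta)^2,\qquad
\sigma_N^2=\langle\Sigma\rangle,\qquad
\delta_N=\frac16\sum_k\langle\lambda_k\,\partial_k^3\theta\rangle .
\end{equation}
The numbers $\sigma_N$ and $\delta_N$ depend on $N$ only through the $p_k$. Their
limits are denoted by $\sigma$ and $\delta$. Lemma~\ref{lem:ode} shows that
$\sigma>0$.

\section{The stochastic diffusion over long times}\label{sec:results}

For $\alpha,\beta>0$ and independent Brownian motions $W^k$, let
$Y^{\alpha,\beta}$ be the solution of
\[
dY_t=\alpha F(Y_t)\,dt+\sqrt{\frac\beta N}\sum_k\gamma_k\sqrt{\lambda_k(Y_t)}\,dW^k_t,
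\qquad Y_0=x_0 .
\]
The usual diffusion approximation is $Y=Y^{1,1}$.

\subsection{Strong error bounds}

We start from the following result.

\begin{theorem}[\cite{CMT}, Theorem 2]\label{thm:old}
Assume (A) and $K=2$. There is a coupling of $\bar X$ and $Y$ such that
$\EE\sup_{t\le T}\|\bar X_t-Y_t\|\le Ce^{CT}\log N/N$ for all $T>0$.
\end{theorem}

To describe the best possible coupling, define
\[
\mathcal E_N(T,r)=\inf\ \PP\Big(\sup_{t\le T}\|\bar X_t-Y_t\|>r\Big),
\]
where the infimum is over all couplings of $\bar X$ and $Y$.

\begin{theorem}[Strong error bound up to time $N^3$]\label{thm:main}
Assume (A) and (B). There are constants $C,r_0>0$ with the following properties.

(i) For all large $N$ and all $1\le T\le N^3$, there is a coupling such that
\begin{align*}
\PP\Big(\sup_{t\le T}\|\bar X_t-Y_t\|>C\frac{\log N}N\Big)&\le C\sqrt{\frac T{N^3}},\\
\EE\Big[\sup_{t\le T}\|\bar X_t-Y_t\|\Big]&\le C\Big(\frac{\log N}N+\sqrt{\frac T{N^3}}\Big).
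\end{align*}

(ii) If $T_N/N^3\to\tau\in[0,\infty)$ and $C\log N/N\le r_N\le r_0$, then
\[
\lim_{N\to\infty}\mathcal E_N(T_N,r_N)
=2\Phi\Big(\frac{|\delta|\sqrt\tau}{2\sigma}\Big)-1 .
\]
\end{theorem}

The limit does not depend on the tolerance $r_N$. If $\delta\ne0$ and
$T_N/N^3\to\infty$, monotonicity in $T$ gives $\mathcal E_N(T_N,r_0)\to1$. The
best achievable error thus passes from order $\log N/N$ to order one at the time
scale $N^3$.

\begin{remark}
The proof shows that the two phases advance at speeds which differ by about
$\delta/N^2$, while each has fluctuations of size $\sigma\sqrt{T/N}$ at time $T$.
The coupling hides the first quantity in the second, which is possible as long as
$T/N^2\ll\sqrt{T/N}$.
\end{remark}

On polynomial horizons, only the speed and the variance of the phase need to be
corrected.

\begin{theorem}[Strong error bound for a calibrated diffusion]\label{thm:cal}
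Assume (A) and (B), and let $q\ge1$. There are $C_q>0$ and deterministic numbers
$\alpha_N=1+O(N^{-2})$ and $\beta_N=1+O(N^{-1})$, depending on $q$, such that for
all large $N$ some coupling satisfies
\[
\PP\Big(\sup_{t\le N^q}\|\bar X_t-Y^{\alpha_N,\beta_N}_t\|>C_q\frac{\log N}N\Big)\le N^{-q}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Optimality of the precision and of the horizon}

The next result, proved in Appendix~\ref{app:sharp}, shows that neither scale in
Theorem~\ref{thm:main} can be improved in general.

\begin{prop}\label{prop:sharp}
(i) Under (A) and (B), there is $c>0$ such that $\mathcal E_N(1,c\log N/N)\to1$.

(ii) Let $K=2$, $\eta_k=\nu_k=1$, $c_1=-1$ and $c_2=1$. For any positive limiting
proportions, there are $f_1,f_2,x_0$ satisfying (A) and (B) for which
$\delta\ne0$.
\end{prop}

\section{Guiding the processes by a random clock}\label{sec:clock}

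Assumptions (A) and (B) are in force. In this section $X$ is either $\bar X$ or
$Y^{\alpha,\beta}$, and $\cL$ is its generator. Here
$\alpha=1+\sum_{b\ge2}\alpha_b\eps^b$ and $\beta=1+\sum_{b\ge1}\beta_b\eps^b$ are
polynomials with bounded coefficients. When the two cases must be distinguished,
a bar refers to the PDMP and a tilde to the diffusion. We fix $q\ge1$, set
$n_*=\lceil N^q\rceil$, and call an event \emph{negligible} if its probability is
$O(N^{-q-1})$. Constants may depend on $q$ and on two parameters $R$ and $J$,
which are chosen in Proposition~\ref{prop:guide}.

Let $\cK\subset\cB$ be a compact neighbourhood of
$\cC\cup\{\phi_t(x_0):t\ge0\}$. For fixed $t_1$, Bernstein's martingale
inequality and Gr\"onwall's lemma give
\begin{equation}\label{eq:loc}
\PP_x\Big(\sup_{s\le t_1}\|X_s-\phi_s(x)\|>r\Big)\le Ce^{-cNr^2},
\qquad x\in\cK,\quad 0<r\le1 .
\end{equation}
These two constants do not depend on $\alpha,\beta$ once $|\alpha-1|\le\eps$ and
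$\beta\le2$. The flow brings $x_0$ into any small neighbourhood of $\cC$, and
after a fixed time it maps the closure of this neighbourhood into its interior.
Applying \eqref{eq:loc} repeatedly, we obtain the following localization.

\begin{itemize}
\item[\textbf{(L)}] For all $r,t_1>0$ there is $t_0$ such that, with probability
$1-O(e^{-cN})$, the process $X$ stays in $\cK$ on $[0,n_*]$ and, on every interval
$[t,t+t_1]\subset[t_0,n_*]$, stays within $r$ of a time shift of $U$.
\end{itemize}

\subsection{Approximate eigenfunctions of the generator}

\begin{lemma}\label{lem:ode}
(i) For each $g\in C^\infty(\cB)$ there is $\chi\in C^\infty(\cB)$, depending
linearly on $g$, such that $F\cdot\nabla\chi+g=\langle g\rangle$.

(ii) We have $\sigma>0$.
\end{lemma}

\begin{proof}
(i) Write $g$ as the sum of a periodic function of $\theta$ and a function which
vanishes on $\cC$. For the first part, take a primitive in $\theta$. If $g$
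vanishes on $\cC$, take $\chi=\int_0^\infty g\circ\phi_t\,dt$. To see that $\chi$
is smooth, use coordinates $(\theta,w)$ near $\cC=\{w=0\}$. For a suitable
integer $n$, the map $\phi_{nP}$ has the form $(\theta,\Psi(\theta,w))$, with
$\Psi(\theta,0)=0$ and $\|D_w\Psi\|\le1/2$. Differentiate the recursion
$w_{j+1}=\Psi(\theta,w_j)$. By induction on the order, all derivatives of $w_j$
with respect to $(\theta,w_0)$ decay geometrically in $j$. Hence all derivatives
of $g\circ\phi_t$ decay exponentially, locally uniformly in $\cB$.

(ii) The periodic function $\psi_t=\nabla\theta(U_t)$ is non-zero and solves
$\dot\psi=-DF(U)^T\psi$, where $DF=A+\sum_k\gamma_k\nabla\lambda_k^T$. If
$\sigma=0$, then $\gamma_k\cdot\psi\equiv0$ for all $k$, so $\dot\psi=-A^T\psi$.
This is impossible, because the eigenvalues of $A$ are the $-\nu_k$.
\end{proof}

\begin{lemma}[Approximate eigenfunctions]\label{lem:eigen}
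Let $J\ge3$. There are polynomials
\[
S(x,\omega)=\sum\chi_{ab}(x)\,\omega^a\eps^b,\qquad
\mu(\omega)=\sum\mu_{ab}\,\omega^a\eps^b
\qquad(a\ge1,\ b\ge0,\ a+b\le J),
\]
with $\chi_{10}=\theta$, $\mu_{10}=1$ and all other $\chi_{ab}$ in
$C^\infty(\cB)$, such that
\begin{equation}\label{eq:eigen}
\cL e^{NS}=N\big(\mu(\omega)+O((|\omega|+\eps)^{J+1})\big)\,e^{NS}
\end{equation}
locally uniformly in $x$, for complex $|\omega|\le1$. The function $\chi_{20}$ is
the same for all the processes, and $\mu_{20}=\sigma_N^2/2$. The numbers
$m=\mu'(0)$ and $\varsigma^2=\mu''(0)$ satisfy the following.

(i) If $\alpha=\beta=1$, then $\bar m-\tilde m=\delta_N\eps^2+O(\eps^3)$ and
$\bar\varsigma-\tilde\varsigma=O(\eps)$.

(ii) The polynomials $\alpha,\beta$ can be chosen so that $\bar m=\tilde m$ and
$\bar\varsigma=\tilde\varsigma$.
\end{lemma}

\begin{proof}
For the PDMP and the diffusion, $\eps e^{-NS}\cL e^{NS}$ equals respectively
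\begin{gather*}
Ax\cdot\nabla S+\sum_k\lambda_k\Big(\exp\frac{S(x+\eps\gamma_k)-S(x)}{\eps}-1\Big),\\
\alpha F\cdot\nabla S+\frac\beta2\sum_k\lambda_k\big((\partial_kS)^2+\eps\,\partial_k^2S\big).
\end{gather*}
Expand in $(\omega,\eps)$, treating the $p_k$ as parameters. The coefficient of
$\omega^a\eps^b$ is $F\cdot\nabla\chi_{ab}+g_{ab}$, where $g_{ab}$ involves only
derivatives of the $\chi_{a'b'}$ with $a'+b'<a+b$. In particular, $g_{ab}$ does
not depend on the lift of $\theta$. For $a+b\ge2$, set
$\mu_{ab}=\langle g_{ab}\rangle$ and define $\chi_{ab}$ by Lemma~\ref{lem:ode}.
Taylor's formula gives \eqref{eq:eigen}. The bounds are uniform in $N$, since the
coefficients depend polynomially on the $p_k^{\pm1}$, $\alpha_b$ and $\beta_b$.

In both cases $g_{20}=\Sigma/2$ and
$g_{11}=\frac12\sum_k\lambda_k\partial_k^2\theta$. If $\alpha=\beta=1$, then
\[
\tilde g_{12}=\frac12\sum_k\lambda_k\partial_k^2\chi_{11},\qquad
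\bar g_{12}=\tilde g_{12}+\frac16\sum_k\lambda_k\partial_k^3\theta,
\]
which proves (i). For (ii), observe that $\tilde\mu_{1b}-\alpha_b$ depends only on
the $\alpha_j,\beta_j$ with $j<b$. Likewise,
$\tilde\mu_{2b}-\beta_b\sigma_N^2/2$ depends only on these and on $\alpha_b$.
Since $\sigma>0$, we can choose bounded numbers
$\beta_1,\alpha_2,\beta_2,\dots$ in this order so that
$\tilde\mu_{1b}=\bar\mu_{1b}$ and $\tilde\mu_{2b}=\bar\mu_{2b}$ for all the
indices that occur.
\end{proof}

\subsection{The clock and the intertwining kernel}

We use the following case of the theorem of \cite{Sak}. Independent centred
variables $\zeta_1,\dots,\zeta_n$ bounded by $b$ can be coupled with independent
centred Gaussian variables $g_j$ of the same variances so that
\begin{equation}\label{eq:sak}
\EE\exp\Big(\frac cb\max_{i\le n}\Big|\sum_{j\le i}(\zeta_j-g_j)\Big|\Big)\le1+\sqrt n,
\end{equation}
where $c$ is an absolute constant.

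\begin{lemma}[Increments of the clock]\label{lem:clock}
There is a random variable $\xi$, with $|\xi|\le C$, such that
\begin{equation}\label{eq:xi}
\EE e^{\ii N\omega\xi}=\exp\big(N\mu(\ii\omega)+O(N|\omega|^{J+1})\big),
\qquad \omega\in[-c,c].
\end{equation}
Independent copies $\xi_n$ can be coupled with
$G_t=mt+\sqrt\eps\,\varsigma B_t$, where $B$ is a Brownian motion, so that
$\max_{n\le n_*}|\xi_1+\dots+\xi_n-G_n|\le C\ell$ outside a negligible event.
\end{lemma}

\begin{proof}
Let $N'=\lfloor c'N\rfloor$ for a small constant $c'$. We seek a centred variable
$\zeta$ whose cumulant of order $a$ is $(N/N')\mu^{(a)}(0)$ for $2\le a\le J$.
After normalization to unit variance, the required cumulants of order $a\ge3$ are
$O(\sqrt{c'})$. Gauss--Hermite quadrature gives a law on $J+1$ points, with
positive weights, whose first $J$ moments are standard Gaussian. The Vandermonde
matrix is invertible, so every nearby moment vector is obtained by changing the
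weights slightly. Thus $\zeta$ exists for $c'$ small, and it is bounded uniformly
in $N$. Take $\xi=m+\eps(\zeta_1+\dots+\zeta_{N'})$ with independent copies
$\zeta_j$. Taylor's formula for $\log\EE e^{\ii\omega\zeta}$ gives \eqref{eq:xi}.
The coupling follows from \eqref{eq:sak} and Markov's inequality.
\end{proof}

For $s\in[0,1]$ and $y\in\RR$, set
\[
d=y-\theta(x)-(1-s),\qquad v=2\chi_{20}(x)+(1-s)\sigma_N^2 .
\]
Adding a constant to $\chi_{20}$ preserves \eqref{eq:eigen}, so we may assume that
$v\ge1$ on a neighbourhood of $\cK$. The function $v$ depends neither on the
process nor on $J$.

\begin{lemma}[Intertwining kernel]\label{lem:kernel}
There are polynomials $P_j(s,x,\cdot)$ of degree at most $3j$, whose coefficients
are smooth in $(s,x)$ uniformly in $N$, such that the function
\begin{equation}\label{eq:h}
h(s,x,y)=\sqrt{\frac N{2\pi v}}\;e^{-Nd^2/(2v)}
\Big(1+\sum_{j=1}^JN^{-j/2}P_j(s,x,\sqrt N\,d)\Big)
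\end{equation}
satisfies $\int h\,dy=1$ and, uniformly for $x\in\cK$,
\begin{equation}\label{eq:inter}
\sup_{s,y}|(\partial_s+\cL)h|
+\int\big|\EE h(1,x,y-\xi)-h(0,x,y)\big|\,dy=O(N^{2-J/4}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega=t/\sqrt N$ and
$E(s,x,t)=\exp\big(NS(x,\ii\omega)+N(1-s)\mu(\ii\omega)\big)$. The exponent is
\[
\ii t\sqrt N\,(\theta+1-s)-\frac{vt^2}2
+\sum_{a+2b\ge3}N^{1-b-a/2}\big(\chi_{ab}+(1-s)\mu_{ab}\big)(\ii t)^a .
\]
In the last sum, a term of order $N^{-j/2}$ has degree at most $j+2\le3j$ in $t$.
Expand the exponential of this sum in powers of $N^{-1/2}$ and keep the orders
$j\le J$. Let $\hat h$ be the resulting approximation of $E$, and set
\[
h=\frac{\sqrt N}{2\pi}\int e^{-\ii t\sqrt Ny}\,\hat h\,dt .
\]
Then $h$ has the form \eqref{eq:h}, and its integral is $\hat h|_{t=0}=1$.

For $|t|\le N^{1/12}$, the term of order $j$ is $O(N^{-j/4})$. So $E$ is bounded,
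and $\hat h-E$ is $O(N^{1-J/4})$ together with its derivatives of order at most
two in $(s,x)$. Near $\cK$, the operator $\cL$ is bounded from $C^2$ to $C^0$
uniformly in $N$. Hence \eqref{eq:eigen} and \eqref{eq:xi} show that
\[
(\partial_s+\cL)\hat h\qquad\text{and}\qquad
\hat h(1,x,t)\,\EE e^{\ii t\sqrt N\xi}-\hat h(0,x,t)
\]
are $O(N^{1-J/4})$. For $|t|>N^{1/12}$, both are $O(Ne^{-t^2/4})$. Their inverse
transforms are therefore $O(N^{2-J/4})$, uniformly in $y$. This also bounds the
integral in \eqref{eq:inter}, since $\xi$ is bounded and the mass of $|h|$ on
$\{|d|>1\}$ is exponentially small.
\end{proof}

\subsection{The guided process}

The \emph{tube} of $y$ is the set of $(s,x)\in[0,1]\times\cK$ such that
$|d|\le R\sqrt\ell$. On this set $h\ge N^{-R^2/2}$. On the tube, and at distance
$O(\eps)$ from it, differentiating \eqref{eq:h} gives
$\eps\nabla\log h=(d/v)\nabla\theta+O(\ell)$. Here we use that $P_1$ is at most
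cubic, so that its derivative at $\sqrt N\,d$ is $O(\log N)$. Define
\[
\bar u_k=\frac{\bar h(s,x+\eps\gamma_k,y)}{\bar h(s,x,y)}-1,\qquad
\tilde u_k=\eps\beta\,\partial_k\log\tilde h(s,x,y).
\]
In both cases
\begin{equation}\label{eq:u}
u_k=\frac dv\,\partial_k\theta+O(\ell)=O(\sqrt\ell)\qquad\text{on the tube.}
\end{equation}

Let $\PP_{x,y}$ be the law on $[0,1]$ of the process started at $x$ and modified
as follows until it first leaves the tube of $y$. For the PDMP, the $k$-th
intensity is multiplied by $1+u_k$. For the diffusion,
$\sum_k\lambda_ku_k\gamma_k$ is added to the drift. After the exit we put $u_k=0$.
By the formulas of Girsanov and It\^o, on paths which stay in the tube,
\begin{equation}\label{eq:gir}
\frac{d\PP_{x,y}}{d\PP_x}=\frac{h(1,X_1,y)}{h(0,x,y)}
\exp\Big(-\int_0^1\frac{(\partial_s+\cL)h}{h}(s,X_s,y)\,ds\Big).
\end{equation}

The \emph{clock} is the random walk $\Theta_n=\Theta_0+\xi_1+\dots+\xi_n$, where
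$\Theta_0$ is independent of the $\xi_n$ and has density proportional to the
positive part of $h(1,x_0,\cdot)$. Given the clock, the \emph{guided process}
$X^\circ$ starts at $x_0$ and follows $\PP_{X^\circ_n,\Theta_{n+1}}$ on
$[n,n+1]$. If it is ever outside the current tube, it keeps the unmodified
dynamics from then on.

\begin{prop}[Law of the guided process]\label{prop:guide}
For suitable $R$ and $J$, the event that $X^\circ$ leaves its tubes on $[0,n_*]$
is negligible, and the laws of $X^\circ$ and $X$ on $[0,n_*]$ are at total
variation distance $O(N^{-q-1})$.
\end{prop}

\begin{proof}
Let $\rho_n$ be the law of $(X^\circ|_{[0,n]},\Theta_n)$, restricted to the event
that no exit occurs during the first $n$ steps. We compare it with the signed
measure
\[
\pi_n(dw,dy)=\mathbf 1_{\{w([0,n])\subset\cK\}}\,\PP_{x_0}(dw)\,h(1,w_n,y)\,dy .
\]
On the interval $[n,n+1]$ we have
\[
d=\big[y-\theta(w_{n+1})\big]+\big[\theta(w_{n+1})-\theta(w_{n+s})-(1-s)\big].
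\]
Apply \eqref{eq:h} to the first bracket. Apply \eqref{eq:loc} and
$\theta\circ\phi_s=\theta+s$ to the second. It follows that the
$|\pi_{n+1}|$-mass of $\{\sup_s|d|>R\sqrt\ell\}$ is $O(N^{-cR^2})$, with $c$
independent of $J$. Choose $R$ so that $cR^2\ge2q+1$, and then $J$ so that
$J/4-2-R^2/2\ge2q+1$.

We have $\rho_{n+1}=\mathcal T\rho_n$, where the sub-Markov operator $\mathcal T$
adds $\xi$ to $y$, extends the path according to $\PP_{w_n,y}$, and discards it
if it leaves the tube. Apply $\mathcal T$ to $\pi_n$. By \eqref{eq:inter}, the
first operation replaces $h(1,w_n,y)$ by $h(0,w_n,y)$, up to $O(N^{-2q-1})$ in
variation norm. The exponential in \eqref{eq:gir} is $1+O(N^{-2q-1})$. So the
other two operations give, up to the same error, the restriction of $\pi_{n+1}$
to $\{\sup_s|d|\le R\sqrt\ell\}$. Thus
$\|\mathcal T\pi_n-\pi_{n+1}\|_{\rm var}=O(N^{-2q-1})$.

The operator $\mathcal T$ does not increase the variation norm. By \eqref{eq:h},
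$\|\rho_0-\pi_0\|_{\rm var}$ is smaller than any power of $1/N$. Therefore
$\|\rho_{n_*}-\pi_{n_*}\|_{\rm var}=O(N^{-q-1})$. Both claims follow from
$\int h\,dy=1$ and (L).
\end{proof}

Guiding thus leaves the law almost unchanged. Its use is that, once the clock is
fixed, the feedback \eqref{eq:u} acts as a restoring force on the phase. The
following statement is proved in Appendix~\ref{app:sync}.

\begin{prop}[Synchronization]\label{prop:sync}
For each $M_0$ there is $M$ with the following property. For every $n_1\le n_*$,
any coupling of the two clocks extends to a coupling of the guided processes
$\bar X^\circ$ and $Y^\circ$ for which the event
\[
\Big\{\max_{n\le n_1}|\bar\Theta_n-\tilde\Theta_n|\le M_0\ell,\quad
\sup_{t\le n_1}\|\bar X^\circ_t-Y^\circ_t\|>M\ell\Big\}
\]
is negligible, uniformly in $n_1$ and in the coupling of the clocks.
\end{prop}

\section*{Conclusions}

Under (A) and (B), the diffusion can follow the PDMP at the optimal precision
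$\log N/N$ during $o(N^3)$ periods. When $\delta\ne0$, no coupling goes beyond the
scale $N^3$, because the two processes rotate at slightly different speeds. Two
scalar corrections remove this limitation on any fixed polynomial horizon.

These results use the smoothness of the rates and the hyperbolicity of the cycle,
so they do not replace Theorem~\ref{thm:old} when (B) fails. The couplings look
ahead in time and are not intended as simulation algorithms.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:sync}}\label{app:sync}

We use the Koml\'os--Major--Tusn\'ady (KMT) coupling
\citep[Chapter 7, Corollary 5.3]{EK}. A standard Poisson process $\Pi$ and a
Brownian motion $B$ can be constructed so that, for all $L\ge1$ and $z\ge0$,
\[
\PP\Big(\sup_{r\le L}|\Pi_r-r-B_r|>C\log L+z\Big)\le Ce^{-cz}.
\]
In this proof we omit the superscript $\circ$.

\emph{Step 1: construction.}
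We work on $[n,n+1]$, conditionally on both clocks and on the past of both
processes. Run the guided diffusion $Y$, with Brownian motions $W^k$. The
martingales
\[
\int_n^t\sqrt{N\lambda_k(Y)(1+\tilde u_k)}\,dW^k
\]
are orthogonal, with brackets
$\tilde\Lambda^k_t=N\int_n^t\lambda_k(Y)(1+\tilde u_k)\,dr$. By Knight's theorem
\citep[Chapter V]{RY}, on an enlarged space they equal
$B^k(\tilde\Lambda^k_t)$ for independent Brownian motions $B^k$. Attach a Poisson
process $\Pi^k$ to each $B^k$ by the KMT coupling, independently for different
$k$. Construct $\bar X$ jump by jump from
\[
Z^k_t-Z^k_n=\Pi^k(\bar\Lambda^k_t),\qquad
\bar\Lambda^k_t=N\int_n^t\lambda_k(\bar X)(1+\bar u_k)\,dr .
\]
Each of the two pieces has its prescribed conditional law, which involves only
its own past and its own clock. So both guided processes have the right laws.

All the time changes are bounded by $CN$. Outside a negligible event, the
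following bounds hold on every unit interval, for all $r,r'\le CN$:
\begin{gather}
|\Pi^k_r-r-B^k_r|\le C\log N,\qquad
|B^k_r-B^k_{r'}|\le C\sqrt{(1+|r-r'|)\log N},\label{eq:good1}\\
\Big|\eps B^k(\tilde\Lambda^k_t)-\sqrt{\eps\beta}\int_n^t\sqrt{\lambda_k(Y)}\,dW^k\Big|
\le C\ell.\label{eq:good2}
\end{gather}
The second bound is a union bound over Gaussian increments. The third holds
because, by \eqref{eq:u}, the martingale inside the absolute value has bracket
$O(\eps\ell)$. By Proposition~\ref{prop:guide}, we may also assume that both
processes stay in their tubes and that $Y$ satisfies (L), for the parameters
chosen in the next step.

\emph{Step 2: stability.}
Let $V(t,r)$ be the propagator of $\dot w=H_tw$, where
\[
H_t=DF-\frac1v\sum_k\lambda_k\,(\partial_k\theta)\,\gamma_k\nabla\theta^T
\]
is evaluated at $(t-\lfloor t\rfloor,Y_t)$. We claim that
\begin{equation}\label{eq:stab}
\|V(t,r)\|\le Ce^{-c(t-r)},\qquad 0\le r\le t\le n_* .
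\end{equation}
First replace $Y$ by a time shift of $U$, and let $v$ be any measurable function
of time with values in $[1,C]$. Then $z=\nabla\theta(U)\cdot w$ solves
$\dot z=-(\Sigma/v)z$. It decays exponentially, because $\Sigma\ge0$ and
$\sigma>0$. The vector $w^\perp=w-zF(U)$ lies in $\nabla\theta^\perp$. It solves
$\dot w^\perp=DF(U)w^\perp+O(|z|)$, with a forcing term in $\nabla\theta^\perp$,
so it also decays exponentially. Hence there is $t_1$, uniform in the shift and
in $v$, such that this propagator has norm at most $1/4$ over any interval of
length $t_1$. Taking the distance in (L) small and using Gr\"onwall's lemma, we
get $\|V(t+t_1,t)\|\le1/2$ for $t\ge t_0$. Since $H$ is bounded, \eqref{eq:stab}
follows.

\emph{Step 3: the error.}
Suppose that the clocks differ by at most $M_0\ell$ up to time $n_1$. Let
$\Delta=\bar X-Y$ and $M\ge1$. Stop at $n_1$ or at the first time when
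$\|\Delta\|>M\ell$, whichever comes first. The jumps are $O(\eps)$, so
$\|\Delta\|\le2M\ell$ up to and including this time. In particular, the lifted
phases differ by $\nabla\theta\cdot\Delta+O(\|\Delta\|^2)$. The constants below do
not depend on $M$, provided $N$ is large in terms of $M$. By \eqref{eq:u},
\[
\bar u_k-\tilde u_k=-\frac{\partial_k\theta}{v}\,\nabla\theta\cdot\Delta+O(\ell).
\]
The difference of the two drifts is therefore $H_t\Delta_t+O(\ell)$, and
$|\bar\Lambda^k_t-\tilde\Lambda^k_t|\le CM\log N$. By \eqref{eq:good1} and
\eqref{eq:good2}, the two noise terms differ by at most $C\sqrt M\,\ell$ on each
unit interval. Variation of constants gives
\[
\Delta_t=V(t,n)\Delta_n+O(\sqrt M\,\ell),\qquad n\le t\le n+1 .
\]
Iterating from $\Delta_0=0$ and using \eqref{eq:stab}, we obtain
$\|\Delta_t\|\le C\sqrt M\,\ell$. For $M>C^2$, the level $M\ell$ is thus never
reached. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:cal}}\label{app:main}

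We first reduce the problem to the drifted Brownian motions $\bar G$ and
$\tilde G$ of Lemma~\ref{lem:clock}.

\begin{lemma}\label{lem:reduce}
For each $M_1$ there is $M$ with the following property. Let $n\le n_*$, and
suppose that some coupling satisfies
$\PP(\sup_{t\le n}|\bar G_t-\tilde G_t|>M_1\ell)\le\mathsf p$. Then some coupling
satisfies
\[
\PP\Big(\sup_{t\le n}\|\bar X_t-Y^{\alpha,\beta}_t\|>M\ell\Big)\le\mathsf p+O(N^{-q-1}).
\]
\end{lemma}

\begin{proof}
For either clock, let $\zeta=\sqrt{N/v(1,x_0)}\,(\Theta_0-\theta(x_0))$. By
\eqref{eq:h}, the ratio of its density to the standard Gaussian density is
$1+O(N^{-1/2}(1+|z|^3))$ for $|z|\le\log N$. The remaining mass is smaller than
any power of $1/N$. The same ratio estimate therefore holds for the left and
right tails when $|z|\le C\sqrt{\log N}$. The Gaussian hazard rate is at least
$c(1+z)$ for $z\ge0$, so in this range the quantiles of $\zeta$ differ from the
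Gaussian ones by $O(N^{-1/2}(1+z^2))$. The quantile coupling thus gives
$|\bar\Theta_0-\tilde\Theta_0|\le C\ell$ outside a negligible event.

Independently of these starting points, glue the given coupling of $\bar G$ and
$\tilde G$ to the two couplings of Lemma~\ref{lem:clock}. The clocks are then
within $(M_1+C)\ell$ of each other up to time $n$, except with probability
$\mathsf p+O(N^{-q-1})$. Apply Proposition~\ref{prop:sync}. Finally, use
Proposition~\ref{prop:guide} and maximal couplings to replace the guided
processes by the true ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Choose $\alpha,\beta$ as in Lemma~\ref{lem:eigen}(ii). We may then take
$\bar G=\tilde G$ in Lemma~\ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=4$ and $\alpha=\beta=1$. We use Lemma~\ref{lem:eigen}(i) throughout.

\emph{Upper bounds.} Let $n=\lceil T\rceil\le N^4$. If $n\le N$, drive $\bar G$ and
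$\tilde G$ by the same Brownian motion. Outside a negligible event, they differ
on $[0,n]$ by at most $C(n\eps^2+\eps^{3/2}\sqrt{n\log N})\le C\ell$.

If $n>N$, divide $[0,n]$ into $j=\lceil n/(N\log N)\rceil$ equal blocks. The block
increments of $\bar G$ and $\tilde G$ form two Gaussian vectors with independent
coordinates. Change first the mean and then the variance, using Pinsker's
inequality for the second change. The total variation distance between the two
vectors is at most
\begin{equation}\label{eq:tv}
2\Phi\Big(\frac{|\bar m-\tilde m|\sqrt{nN}}{2\bar\varsigma}\Big)-1+C\eps\sqrt j,
\qquad\text{where}\quad\eps\sqrt j\le\eps+\sqrt{\frac n{N^3\log N}} .
\end{equation}
Couple the vectors maximally, and fill each block with the same standard Brownian
bridge for both processes. When the vectors agree, $\bar G-\tilde G$ is this
bridge multiplied by $\sqrt\eps(\bar\varsigma-\tilde\varsigma)$. Outside a
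negligible event, it is bounded on $[0,n]$ by
\[
C\eps^{3/2}\sqrt{N\log N\cdot\log N}=C\ell .
\]

For $n>N$, the quantity \eqref{eq:tv} is $O(\sqrt{T/N^3})$. It tends to
$2\Phi(|\delta|\sqrt\tau/(2\sigma))-1$ when $T/N^3\to\tau$. Lemma~\ref{lem:reduce}
now gives the first bound in (i) and the upper bound in (ii).

For the expectation, note that the error is bounded when both paths stay in
$\cK$. By (L), this fails with exponentially small probability. Moreover, both
processes satisfy $\EE\sup_{t\le T}\|X_t\|^2\le CT^2$, because the rates are
bounded and $e^{At}$ decays exponentially. The Cauchy--Schwarz inequality
completes the proof of (i).

\emph{Lower bound.} We may assume that $\tau>0$. Let $n=\lfloor T_N\rfloor$. For
a path which stays in $\cK$, set
\[
\mathcal Z(X)=\frac{\theta(X_n)-\theta(x_0)-n\tilde m}{\sigma\sqrt{n/N}},
\]
and set $\mathcal Z=0$ otherwise. A guided path which stays in its tubes satisfies
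$|\theta(X^\circ_n)-\Theta_n|\le R\sqrt\ell$. Hence Proposition~\ref{prop:guide}
and Lemma~\ref{lem:clock} give
\[
\mathcal Z(\bar X)\Rightarrow\mathcal N(\delta\sqrt\tau/\sigma,\,1),\qquad
\mathcal Z(Y)\Rightarrow\mathcal N(0,1).
\]
Choose $r_0$ so that points of $\cK$ at distance at most $r_0$ have phases within
$P/4$ modulo $P$. Consider any coupling, and suppose that the two paths stay in
$\cK$ and within $r_0$ of each other. The difference of their lifted phases starts
at $0$ and has jumps $O(\eps)$, so it stays in $[-P/4,P/4]$. On this event,
$\mathcal Z(\bar X)-\mathcal Z(Y)=O(1/N)$. Comparing the two distribution
functions at $\delta\sqrt\tau/(2\sigma)$, we obtain
\[
\liminf_{N\to\infty}\mathcal E_N(T_N,r_0)\ge
2\Phi\Big(\frac{|\delta|\sqrt\tau}{2\sigma}\Big)-1 .
\]
Since $\mathcal E_N$ is non-increasing in $r$, this proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

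\begin{proof}[Proof of (i)]
The functional
\[
\mathcal I_t(X)=\frac{\gamma_1}{\gamma_1\cdot\gamma_1}\cdot
\Big(X_t-x_0-\int_0^tAX_s\,ds\Big)
\]
is Lipschitz for the uniform norm on $[0,1]$. For the PDMP it equals
$\eps Z^1_t$, which is non-decreasing. For the diffusion it equals
$\eps(\Lambda_t+B_{\Lambda_t})$, where $B$ is a Brownian motion and
$\Lambda_t=N\int_0^t\lambda_1(Y_s)\,ds$. By (L), $\Lambda_1\ge cN$ with probability
tending to one. Cut $[0,cN]$ into intervals of length $L=\frac14\log N$. On each of
them, independently, the increment of $B$ is below $-2L$ with probability
$N^{-1/2+o(1)}$. With probability tending to one, $\mathcal I(Y)$ therefore
decreases by $\ell/4$ over some interval. It is then at distance at least
$\ell/8$ from every non-decreasing function.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: reduction.}
Let $g$ be smooth and increasing on $[-2,2]$, and consider
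\begin{equation}\label{eq:ex}
\dot w_1=-w_1+w_2,\quad \dot w_2=-w_2-w_3,\quad
\dot w_3=-w_3+w_4,\quad \dot w_4=-w_4+g(w_1).
\end{equation}
Suppose that it has a stable hyperbolic cycle on which $|w_1|<2$. For large
$b_1,b_2$, take $f_1(x)=b_1+g(x+b_2)$ and $f_2(x)=b_2+x-b_1$. In the variables
\[
w=(x^{1,1}+b_2,\ x^{1,2}+b_2,\ x^{2,1}-b_1,\ x^{2,2}-b_1),
\]
the mean-field equation is \eqref{eq:ex}. Away from the cycle, the rates can be
modified smoothly so that (A) holds. Take $x_0$ on the cycle, and let
$e=(0,0,0,1)$. By \eqref{eq:constants}, $\delta$ is an affine function of $b_1$
whose slope is a positive multiple of
\[
\mathcal D(g)=\langle D^3\theta[e,e,e]\rangle .
\]
It suffices to find $g$ with $\mathcal D(g)\ne0$.

\emph{Step 2: perturbation at a turning point.}
Along the cycle, write $x=w_1$, $z=\nabla\theta\cdot e$ and $e^\perp=e-zF$, and
let $V(t,s)$ now denote the linearized flow. The vector $y(t)=V(t,s)e^\perp(s)$
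decays exponentially. Differentiating $F\cdot\nabla\theta=1$ three times gives
\[
\frac d{dt}D^3\theta[y,y,y]=-g'''(x)\,z\,y_1^3-3g''(x)\,y_1^2\,D^2\theta[e,y].
\]
Differentiating once and twice expresses $D^2\theta[F,\cdot]$ and
$D^3\theta[F,\cdot,\cdot]$ through lower derivatives of $\theta$ and at most two
derivatives of $g$. It also gives
$\frac d{dt}D^2\theta[y,y]=-g''(x)\,z\,y_1^2$ for every solution $y$ of the
linearized equation. Hence $D^2\theta$ and $D^3\theta[F,\cdot,\cdot]$ are bounded
on the cycle, uniformly for $g$ in a small $C^2$-neighbourhood of any $g_0$ which
has such a cycle. Integrate the displayed identity over $t\in[s,\infty)$ and
average over $s$. In this neighbourhood we obtain
\begin{equation}\label{eq:D}
\mathcal D(g)=\langle g'''(x)\,z\,I\rangle+O(1),\qquad
I(t)=\int_{-\infty}^t\big(V(t,s)e^\perp(s)\big)_1^3\,ds .
\end{equation}

Suppose that, for $g_0$, the function $x$ has a unique and non-degenerate maximum
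per period, at $t_*$, and that $z(t_*)I(t_*)\ne0$. Let $\psi\ge0$ be smooth,
non-zero and supported in $(-2,-1)$. Three integrations by parts show that
$\int\psi'''(-t^2)\,dt=\int_0^\infty\psi'''(-u)u^{-1/2}\,du\ne0$. Put
\[
g_r=g_0+r^{9/4}\,\psi\big((\,\cdot-x(t_*))/r\big).
\]
As $r\to0$, we have $g_r\to g_0$ in $C^2$. The cycle persists, and $z$ and $I$
converge uniformly over a period. The cycle moves by $O(r^{9/4})=o(r)$, since it
is given by the fixed point of a contracting Poincar\'e map. The substitution
$t=t_*+\sqrt r\,t'$ in \eqref{eq:D} yields
\[
\mathcal D(g_r)=r^{-1/4}\big(c_*\,z(t_*)I(t_*)+o(1)\big),\qquad c_*\ne0 .
\]
So $g_r$ has the required properties for small $r$, provided $g_0'>0$ on $[-2,2]$.

\emph{Step 3: choice of $g_0$.}
Take $g_0(x)=4x+\rho(x-\frac43x^3)$ with $\rho>0$ small. Let
$Q(\lambda)=(\lambda+1)^4+4$, whose roots are $\pm\ii$ and $-2\pm\ii$. System
\eqref{eq:ex} and its adjoint linearization give
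\begin{equation}\label{eq:xz}
Q(\partial_t)x=-\rho\big(x-\tfrac43x^3\big),\qquad
Q(-\partial_t)z=-\rho(1-4x^2)z,\qquad z\not\equiv0 .
\end{equation}
Since $-1/Q'(\ii)=(1+\ii)/16$, the equation for $\sqrt\rho\,x$ has a supercritical
Hopf bifurcation at $\rho=0$, with leading normal form
$\dot Z=\ii Z+\frac{1+\ii}{16}(\rho-|Z|^2)Z$. The Hopf theorem
\citep[Chapters 3 and 5]{Kuz} gives a locally unique stable hyperbolic cycle, of
frequency $\Omega\to1$. With $\varphi=\Omega t$ and a suitable time origin, the
first harmonic of $x$ is $a_\rho\cos\varphi$ with $a_\rho\to1$, and
$x\to\cos\varphi$ in $C^2$. The maximum is thus unique and non-degenerate. By
uniqueness and oddness, $w(t+P/2)=-w(t)$.

We check that $z(t_*)\ne0$. Pair the first equation of \eqref{eq:xz} with $z$ and
the second with $x$. This gives $\langle zx^3\rangle=0$. The harmonics of $z$ other
than the first are $O(\rho\|z\|_\infty)$, so the first is asymptotically
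proportional to $\sin\varphi$. We solve \eqref{eq:xz} for the other harmonics,
using $1/Q(3\ii)=(1+3\ii)/320$. After multiplying $z$ by a non-zero constant,
\begin{align*}
x&=a_\rho\cos\varphi+\tfrac{\rho}{960}(\cos3\varphi-3\sin3\varphi)+o(\rho),\\
z&=\sin\varphi+b\cos\varphi+\tfrac{\rho}{320}(\sin3\varphi-3\cos3\varphi)+o(\rho)
\end{align*}
in $C^2$, with $b=o(1)$. The identity $\langle zx^3\rangle=0$ gives
$b=\rho/160+o(\rho)$. The maximum of $x$ is at $\varphi=-3\rho/320+o(\rho)$. Hence
$z(t_*)=-\rho/80+o(\rho)\ne0$.

Finally, we check that $I(t_*)\ne0$. The first coordinate of $F$ vanishes at
$t_*$, so $e^\perp$ can be replaced by $e$ in $I(t_*)$. The linearized equation
has period $P/2$. Let $\mathsf M=V(t_*,t_*-P/2)$ and $e_1=(1,0,0,0)$. Then
$e_1^T\mathsf M^j$ decays geometrically, and summing over half-periods gives
\[
I(t_*)=(e_1^T)^{\otimes3}\,(\mathrm{Id}-\mathsf M^{\otimes3})^{-1}
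\int_{t_*-P/2}^{t_*}\big(V(t_*,s)e\big)^{\otimes3}\,ds .
\]
As $\rho\to0$, the eigenvalues of $\mathsf M$ tend to $-1$ and $-e^{-2\pi}$, so the
inverse exists and is continuous at $\rho=0$. At $\rho=0$, the function
$(V(t,0)e)_1$ equals
\[
\Gamma(t)=-\tfrac18\big[\sin t-\cos t+e^{-2t}(\sin t+\cos t)\big].
\]
Expanding the cube in powers of $e^{-2t}$, we find
\[
\lim_{\rho\to0}I(t_*)
=\lim_{u\uparrow1}\sum_{j\ge0}u^j\int_{j\pi}^{(j+1)\pi}\Gamma^3\,dt
=-\frac1{512}\Big(\frac53+\frac{51}{65}-\frac{291}{425}+\frac{139}{555}\Big)\ne0 .
\]
Thus $g_0$ satisfies the conditions of Step 2 for small $\rho$.
\end{proof}

\end{document}
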